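# A Deterministic 2.696-Approximate Budget Feasible Mechanism on Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with a budget and an additive valuation wants to purchase an independent set of a matroid, where each element is a seller with a private cost. Leonardi, Monaco, Sankowski and Zhang gave a deterministic truthful budget feasible mechanism with approximation ratio $4$ for this problem. We give a deterministic, individually rational, truthful and budget feasible mechanism with ratio $2.696$, which runs in polynomial time given an independence oracle. To our knowledge, no deterministic ratio below $3$ has been published even without the matroid constraint. We also consider matroid intersections and, more generally, independence systems. There we turn any deterministic polynomial time $\alpha$-approximation algorithm for the unbudgeted problem into a mechanism with the same properties and ratio $\alpha+2$. The earlier bounds are $3\alpha+1$ and $2\alpha+2$.

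## 1 Introduction

In a procurement auction, a buyer purchases goods or services from sellers who alone know their costs. Often only certain combinations of sellers are useful: a team has a limited number of positions, or the purchased jobs must fit in one schedule. Matroids describe many such constraints. We study a buyer who has an additive valuation and must purchase an independent set.

To make sellers report their costs honestly, a mechanism generally has to pay more than these costs. Singer [12] introduced *budget feasible mechanisms*, in which the total payment must stay within a given budget. Such a mechanism is compared with the best purchase of a buyer who knows all costs and pays exactly them.

For matroids, Leonardi, Monaco, Sankowski and Zhang [9] obtained a deterministic ratio of $4$. Without any constraint, that is, for the free matroid, Gravin, Jin, Lu and Zhang [6] obtained $3$. They also proved that no deterministic mechanism beats $3$ against the *fractional* optimum. A better ratio must therefore exploit the indivisibility of the sellers in the optimal solution.

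**Our Results.** In Section 3 we give a deterministic, polynomial time, individually rational, truthful and budget feasible mechanism that is $2.696$-competitive for additive valuations on any matroid. The benchmark is the integral optimum, as in [9]. The main new ingredient is a first phase in which sellers of similar weight compete with each other at prices of at least half the budget. The optimum can contain at most one seller removed in this phase, and we offset that seller by the low price of a survivor.

In Section 4 we treat additive valuations on any independence system, such as an intersection of matroids. Given a deterministic polynomial time $\alpha$-approximation algorithm for finding a maximum-weight independent subset, we obtain ratio $\alpha+2$.

We do not prove that these ratios are optimal. The lower bound of Chen, Gravin and Lu [4] for deterministic mechanisms is $1+\sqrt2\approx2.414$.

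**Related Work.** For additive valuations without constraints, Chen et al. [4] gave a deterministic ratio of $2+\sqrt2$. Gravin et al. [6] improved it to $3$ and found an optimal randomized mechanism with ratio $2$. Anari, Goel and Nikzad [2] obtained $e/(e-1)$ in large markets.

Amanatidis, Birmpas and Markakis [1] studied independence systems. From an $\alpha$-approximation algorithm they obtained a deterministic ratio of $2\alpha+2$ and a randomized ratio of $2\alpha+1$. Leonardi et al. [9] obtained $3\alpha+1$ for matroid intersections. Both papers lower a common price per unit of weight, as Goel, Nikzad and Singla [5] did for matchings.

Balkanski et al. [3] developed deterministic budget feasible clock auctions in the sense of Milgrom and Segal [10]. Han and Lu [7] recently gave such an auction with ratio $3.796$ for monotone submodular valuations, a class that contains weighted matroid rank functions.

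We use the descending common price of [1,5,9] and three ideas from [6]. The first is to stop the descent one heaviest element early. The second is to offer the leftover budget to the remaining sellers. The third is to charge refused offers against the budget of the optimum.

## 2 Preliminaries

**Matroids.** An *independence system* $(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I\subseteq2^E$ of *independent* sets that is closed under taking subsets. It is a *matroid* if, for all $I,J\in\mathcal I$ with $|I|<|J|$, some $e\in J\setminus I$ has $I+e\in\mathcal I$. Matroids are given by an independence oracle.

Each element has a public weight $w_e$, and $w(S)=\sum_{e\in S}w_e$. We may assume that weights are positive and that singletons are independent. We fix a total order consistent with the weights, and "heaviest" and "lightest" refer to this order.

Let $f(A)$ be the largest weight of an independent subset of $A$. In a matroid, the greedy algorithm, which scans $A$ from heaviest to lightest, finds such a subset [11]. We denote it by $\mathsf{MAX}(A)$.

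**Matroid Budget Feasible Mechanisms.** We scale the budget to $1$. Element $e$ has a private cost $c_e\ge0$ and declares a cost $d_e\ge0$. A mechanism selects an independent set $W$ and pays $p_e$ to each $e\in W$. A selected element has utility $p_e-c_e$, and every other element has utility $0$.

Elements with $d_e>1$ are discarded at the outset. We write $E$ for the remaining elements, which we assume exist, and set $n=|E|$. The heaviest of them is $\tau$. Define
$$\mathsf{OPT}=\max\{w(O):O\in\mathcal I,\ d(O)\le1\}.$$

**Individual Rationality.** Every $e\in W$ has $p_e\ge d_e$.

**Truthfulness.** Whatever the others declare, declaring $d_e=c_e$ maximizes the utility of $e$.

**Budget Feasibility.** The payments sum to at most $1$.

**Competitiveness.** A mechanism is $\rho$-competitive if $\mathsf{OPT}\le\rho\,w(W)$ on every input.

**Offers.** Our mechanisms maintain a set $A$ of *active* elements, initially $E$, with prices $p_e$, initially $1$. When $e$ is *offered* a price $y<d_e$, it refuses and is removed from $A$ for good. When it is offered $y\ge d_e$, it accepts and $p_e$ becomes $\min\{p_e,y\}$. Winners are paid their final prices.

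Sometimes we lower offers continuously until a stopping condition holds. An element is then removed when its price equals $d_e$ and is about to fall. Simultaneous removals are performed one at a time in the fixed order, and the stopping condition is tested before each of them.

## 3 Mechanisms for Matroids

We first describe the idea. Suppose each element is offered $w_e/\lambda$ for a growing rate $\lambda$. The removed elements then contribute at most $\lambda$ to the optimum. If we can buy a best independent set of active elements, and its weight is at least $\lambda/\kappa$, the ratio is $1+\kappa$.

The obstacle is a pair of elements, each of weight slightly above $\lambda/2$. We cannot afford both, and neither is heavy enough alone. Our first phase eliminates such pairs in advance. It goes from light to heavy elements and lets elements of similar weight compete, never at a price below $1/2$. The heaviest survivor processed so far is called the *anchor*. The second phase raises $\lambda$, but protects the anchor from removal while its low price is needed. The third phase buys greedily.

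We use the constants
$$\kappa=1.696,\qquad r=\kappa-1,\qquad \rho=\kappa+1,\qquad \gamma=\kappa^2/2=1.438208 .$$
They satisfy
$$\gamma r\ge1,\qquad \kappa r\ge1,\qquad \tfrac32\le\kappa<2,\qquad \tfrac2\kappa\le\gamma<\kappa,\qquad \kappa-\gamma=\tfrac{\kappa(1-r)}2. \tag{1}$$

The anchor is denoted by $g$ and its weight by $a$. The variable $\pi$ is an upper bound on its price. Before there is an anchor, $a=0$ and $\pi=1/2$. In terms of the current $a$ and $\pi$, define
$$H(\lambda)=\max\{\lambda,\ \gamma a+(1-\pi)\lambda\},\qquad \lambda_1=\frac{\gamma a}{\pi},$$
$$P(x,\lambda)=1-\frac{H(\lambda)-x}{\lambda}=\min\Big\{\frac x\lambda,\ \pi+\frac{x-\gamma a}{\lambda}\Big\}\qquad\text{for }x>\gamma a.$$
In both the maximum and the minimum, the first term applies for $\lambda\ge\lambda_1$ and the second for $\lambda\le\lambda_1$. The value $H(\lambda)$ will bound the contribution of the removed elements to the optimum.

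---

**Mechanism 1: procuring an independent set of a matroid**

**Phase 1.** Set $U=E$ and $K=w_\tau$. The set $U$ holds the active elements that are not yet processed, so a removed element also leaves $U$. While $U\neq\emptyset$, let $x$ be its lightest element and perform one of the following steps.

- *Duel step, if $w_x\le\gamma a$.*
  1. Take $x$ out of $U$ and offer it $\pi$.
  2. If it accepts, lower $\pi$ continuously, offering it to both $x$ and $g$, until $\pi=1/2$ or one of the two is removed.
  3. If $x$ is still active, it becomes the anchor. Set $K=\max\{K,\kappa a\}$.
- *Gap step, if $w_x>\gamma a$.*
  1. Let $\lambda$ solve $H(\lambda)=K$. Offer each $e\in U$ the price $\max\{1/2,P(w_e,\lambda)\}$.
  2. While $|U|\ge2$ and $K<\kappa\min_{e\in U}w_e$, raise $\lambda$ continuously, keeping $K=H(\lambda)$ and updating these offers.
  3. If $|U|\le1$, end Phase 1. Otherwise take the lightest element out of $U$, make it the anchor, and let $\pi$ be the last price offered to it.

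**Phase 2.** From now on $g$, $a$ and $\pi$ are fixed. Let $t$ be the element left in $U$, if there is one. Call the active elements other than $t$ and $g$ *ordinary*. Let $\lambda_0$ solve $H(\lambda_0)=K$. The anchor is *protected* if $\lambda_0<\lambda_1$.

Start at $\lambda=\lambda_0$ and maintain $K=H(\lambda)$ and $V=K/\kappa$. Offer

- $P(w_t,\lambda)$ to $t$,
- $\min\{w_e/\lambda,\,1-\pi\}$ to each ordinary element $e$,
- $a/\lambda$ to $g$, unless it is protected.

Let $m$ be the largest weight of an unprotected element of the current set $\mathsf{MAX}(A)$, or $0$ if there is none. Raise $\lambda$ continuously, updating the offers, until one of the following holds.

- **(S1)** $f(A)\le V+m$.
- **(S2)** $g$ is protected, $t$ is active, $w_t\le V$, and $f(A-g)\le V+a$.

If $\lambda$ reaches $\lambda_1$ with $g$ protected and neither condition holds, end the protection and test (S1) again. If it holds, stop. Otherwise offer $a/\lambda$ to $g$ and continue.

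**Phase 3.** Let $h$ be the heaviest active element. Set $W=\{h\}$ and $\ell=1-p_h$. Scan the other active elements from heaviest to lightest. If $W+e$ is independent, offer $e$ the price $\min\{w_e/\lambda,\ell\}$. If it accepts, add it to $W$ and subtract $p_e$ from $\ell$. Return $W$ with its prices.

---

**Theorem 3.1.** *For additive valuations on a matroid given by an independence oracle, Mechanism 1 is deterministic, polynomial time, individually rational, truthful, budget feasible and $2.696$-competitive.*

### 3.1 Approximation

We first describe the state after each of the first two phases. We then bound the contribution of the removed elements to the optimum. Finally, we analyze the purchase in Phase 3.

We will use the following fact. If $w_e>\gamma a$ and $P(w_e,\lambda)\le d_e\le1$, then
$$w_e+\lambda'(1-d_e)\le\max\{H(\lambda),H(\lambda')\}\qquad\text{for all }\lambda'\ge0. \tag{2}$$
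For $\lambda'\ge\lambda$, this holds because $P$ decreases in its second argument, so $d_e\ge P(w_e,\lambda')$. For $\lambda'\le\lambda$, the left side is at most its value at $\lambda$.

Call two distinct elements *close* if neither weighs more than $\gamma$ times the other. Put $\mu=ra/(1-\pi)$.

**Lemma 3.2.** *The following hold initially, after each duel step, and after each gap step that appoints an anchor.*

- **(I1)** *$1/2\le\pi\le1/\kappa$. The anchor, if any, is the heaviest element of $A\setminus U$, and $p_g\le\pi$.*
- **(I2)** *$K=\max\{w_\tau,\kappa a\}$. If $K>\kappa a$, then $\tau\in U$.*
- **(I3)** *Every removed element $e$ has $d_e>1/2$ and $w_e+\lambda'(1-d_e)\le\max\{K,H(\lambda')\}$ for all $\lambda'\ge0$.*
- **(I4)** *Every removed element $e$ with $d_e<\pi$ has $w_e+\mu(\pi-d_e)\le a$.*
- **(I5)** *If two elements of $A\setminus U$ are close, both have price at most $1/2$. If one of them is the anchor, then $\pi=1/2$.*

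*Proof.* All five statements hold initially. We show that each step preserves them.

*Duel step.* Here $a$ and $K$ do not decrease and $\pi$ does not increase, so $H$ does not decrease at any point. Statement (I1) is immediate. So is (I2), because $x=\tau$ implies $w_\tau\le\gamma a\le\kappa a$.

An element $e$ removed in this step has $d_e>1/2$. In terms of the new values, it also has $d_e\ge\pi$ and $w_e\le\gamma a$. This gives (I3) for $e$, and (I4) does not apply to it. For elements removed earlier, (I3) persists. So does (I4), since it can be written as
$$\frac{w_e}a+r\,\frac{\pi-d_e}{1-\pi}\le1,$$
and the left side does not increase.

For (I5), suppose $x$ survives and is close to some $e\in A\setminus U$. If $e$ is the old anchor, both survived, so $\pi$ fell to $1/2$. Otherwise $e$ was close to the old anchor as well. Then $p_e\le1/2$ and $\pi=1/2$ held before the step, and $x$ accepted $1/2$.

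*Gap step.* Let $a,\pi,H,P$ refer to the old anchor and $a',\pi'$ to the new one. Let $\lambda$ and $K=H(\lambda)$ have their final values. Then $a'>\gamma a$ and $K\ge\kappa a'$. Since $\lambda\le K$,
$$P(a',\lambda)=1-\frac{K-a'}\lambda\le\frac{a'}K\le\frac1\kappa .$$
This gives (I1). The new anchor is close to no other element of $A\setminus U$, which gives (I5).

If the loop in line 2 is entered, it ends with $K=\kappa a'$, so (I2) holds. If it is not entered, $K$ is unchanged and exceeds $\kappa a$. Then $K=w_\tau$, and $\tau$ was in $U$ and was offered $1$. It stays in $U$, since it is not the lightest of two or more elements. Again (I2) holds.

By (2), the newly removed elements satisfy (I3) with the old function $H$. It remains to check that the new function is at least the old one. For $\lambda'\le2a'$, the inequalities $\pi'\le1/\kappa$ and $\gamma\ge2/\kappa$ give
$$\gamma a'+(1-\pi')\lambda'\ \ge\ \gamma a'+\frac{\lambda'}2-\Big(\frac2\kappa-1\Big)a'\ \ge\ a'+\frac{\lambda'}2\ \ge\ \gamma a+(1-\pi)\lambda'.$$
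For $\lambda'\ge2a'$, the old function equals $\lambda'$. This proves (I3).

Finally, let $e$ be a removed element with $d_e<\pi'$. Then $\pi'>1/2$, so $\pi'=P(a',\lambda)$, which means $K=a'+\lambda(1-\pi')$. Since $K\ge\kappa a'$, we get $\lambda\ge ra'/(1-\pi')$. Statement (I3) with the old function gives $w_e+\lambda(1-d_e)\le K$. Hence $w_e+\lambda(\pi'-d_e)\le a'$, and (I4) follows. ∎

**Lemma 3.3.** *At the end of Phase 1, statements (I1), (I3) and (I5) hold, and (I4) holds if $\lambda_0<\lambda_1$. Moreover, $K\ge\max\{w_\tau,\kappa a\}$, and one of the following is true.*

1. *$U=\emptyset$, $K=\kappa a$ and $\lambda_0<\lambda_1$.*
2. *$U=\{t\}$, $w_t>\gamma a$, $K\le\kappa w_t$ and $p_t\le P(w_t,\lambda_0)$.*

*Proof.* If $K=\kappa a$, then $K<\gamma a/\pi=H(\lambda_1)$, so $\lambda_0<\lambda_1$. If the last step is a duel step, the lemma therefore follows from Lemma 3.2.

Suppose the last step is a gap step. It leaves the anchor unchanged, does not decrease $K$, and ends at rate $\lambda_0$. The elements it removes satisfy (I3) by (2). If $\lambda_0<\lambda_1$, all its offers exceed $\pi$, so (I4) does not apply to these elements.

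If the loop in line 2 is entered, it ends with $U=\{t\}$ and $K\le\kappa w_t$. If not, (I2) shows that either $K=\kappa a$, or $K=w_\tau$ and $\tau$ remains in $U$. So $K=\kappa a$ when $U=\emptyset$, and $K\le\kappa w_t$ when $U=\{t\}$.

In the latter case, $P(w_t,\lambda_0)$ either exceeds $\pi$ or equals $w_t/K\ge1/\kappa$. It is thus at least $1/2$, so it is the last price offered to $t$. ∎

**Lemma 3.4.** *Throughout Phase 2, $f(A)\ge V$. While $t$ is active and $g$ is protected, also $f(A-g)\ge V$.*

*Proof.* By Lemma 3.3, the heaviest active element weighs at least $V$ at rate $\lambda_0$, and the initial offers do not remove it.

Later removals and increases of $\lambda$ occur only when $f(A)>V+m$. Removing an unprotected element lowers $f(A)$ by at most $m$, and $V$ grows continuously. This proves the first claim.

The second claim is clear while $V\le w_t$, which includes the start of the phase. From the moment when $V=w_t$, condition (S2) lets the phase continue only while $f(A-g)>V+a$. Ordinary elements weigh at most $a$, so the same argument applies. ∎

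Since $V$ grows without bound in $\lambda$, Phase 2 stops. From here on, $A,\lambda,K,V,m$ denote the values at that moment. We record that
$$V\le\kappa a\quad\text{if }\lambda\le\lambda_1, \tag{3}$$
because $H(\lambda_1)=\gamma a/\pi\le\kappa^2a$.

Every active element other than $g$ has price at most $w_e/\lambda$. So only $g$ can refuse an offer of $w_e/\lambda$ in Phase 3. Let $A^*=A-g$ if this happens, and $A^*=A$ otherwise. Put $F=f(A^*)$.

**Lemma 3.5.** *Every $S\subseteq E\setminus A^*$ with $d(S)\le1$ satisfies $w(S)-\lambda d(S)\le K-\lambda$.*

*Proof.* We may assume that $w_e>\lambda d_e$ for all $e\in S$, since dropping the other elements does not decrease the left side. This excludes every element removed at an offer $w_e/\lambda'$ with $\lambda'\le\lambda$. Each remaining element is of one of two kinds.

*Expensive elements* are those removed in Phase 1, the element $t$ if it was removed at a rate below $\lambda_1$, and, if $\pi=1/2$, the ordinary elements that refused $1-\pi$. They satisfy
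$$d_e>1/2\qquad\text{and}\qquad w_e+\lambda(1-d_e)\le K.$$
For the three groups this follows from (I3), from (2), and from $w_e\le a$, respectively. In the last two groups, $d_e>\pi$.

*Capped elements* are the ordinary elements that refused $1-\pi$, if $\pi>1/2$. By (I5) they are not close to the anchor, so $w_e<a/\gamma\le ra$. They also have $d_e>1-\pi>1/4$.

The set $S$ contains at most one expensive element. Since $K\ge\lambda$, the lemma follows if $S$ contains no capped element.

Suppose $S$ contains a capped element $e$. Then $\lambda d_e<w_e\le ra<\mu d_e$, so $\lambda<\mu$. Since $1-\pi\ge r/\kappa$, we also have $\mu\le\kappa a\le\min\{K,\lambda_1\}$. If all elements of $S$ are capped, then
$$w(S)-\lambda d(S)\le(\mu-\lambda)\,d(S)\le K-\lambda.$$

Otherwise $S$ contains an expensive element $e'$. The bound $d(S)\le1$ forces $S=\{e,e'\}$ and $d_{e'}<\pi$. Thus $e'$ was removed in Phase 1, and (I4) applies because $\lambda_0\le\lambda<\lambda_1$. We obtain
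$$w(S)-\lambda d(S)\le w_{e'}+\lambda(\pi-d_{e'})+ra-\lambda\le a+ra-\lambda\le K-\lambda.\qquad∎$$

We turn to Phase 3. Let $v=w(W)$ and $s=v-w_h$. Let $X\subseteq A^*$ be the set of elements that refuse an offer $\ell<w_e/\lambda$. For $e\in X$, let $s_e$ be the weight of $W-h$ at the time of that offer. Let $\bar s\le s$ be the largest $s_e$, with $\bar s=0$ if $X=\emptyset$.

Call $e\in X$ *early* if $s_e=0$ and *late* otherwise. Fix an optimal set $O$.

**Lemma 3.6.** *Let $z\le\lambda(1-p_h)$. Every $e\in X$ has $w_e+s_e>z$, and every late $e$ has $s_e\ge w_e$ and $s_e>z/2$. Furthermore:*

- **(a)** *If $O\cap X=\emptyset$, then $\mathsf{OPT}\le v+K$. If $X=\emptyset$, then $v=F$.*
- **(b)** *If $O\cap X=\{e\}$, then $\mathsf{OPT}\le v+K+w_e+s_e-z$.*
- **(c)** *If $|O\cap X|\ge j$ for some $j\in\{0,1,2\}$, then $\mathsf{OPT}\le F+K-j(z-\bar s)$.*

*Proof.* Each element added after $h$ costs at most its weight divided by $\lambda$. So when $e\in X$ refuses, we have $\lambda\ell\ge z-s_e$. It follows that
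$$w_e>z-s_e\qquad\text{and}\qquad\lambda d_e>z-s_e .$$
If $e$ is late, the order of the scan gives $s_e\ge w_e$, and hence $s_e>z/2$.

Apply Lemma 3.5 to $O\setminus A^*$. Since $d(O\setminus A^*)\le1-d(O\cap X)$, we get
$$\mathsf{OPT}\le w(O\cap A^*)+K-\lambda\,d(O\cap X).$$
The set $W$ is the output of the greedy algorithm on $A^*\setminus X$, so $v=f(A^*\setminus X)$. Thus $w(O\cap A^*)\le\min\{F,\ v+w(O\cap X)\}$. The three claims follow. ∎

Since $K=\kappa V$, part (a) gives $\mathsf{OPT}\le\rho v$ whenever $O\cap X=\emptyset$ and $v\ge V$.

There are two ways in which Phase 2 can end. In the first, $t$ is active or $g$ has received an offer in Phase 2. In the second, $t$ is absent or removed, and $g$ has received no offer in Phase 2. If there is no anchor, then $A=\{t\}$ and (S1) holds at once, so the first way applies.

**Lemma 3.7.** *If Phase 2 ends with $t$ active, or after making an offer to $g$, then $\mathsf{OPT}\le\rho v$.*

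*Proof.* Put $z=K-w_h\ge0$. If $t$ is active, then $h=t$ and $p_h\le P(w_h,\lambda)$. Otherwise $K=\lambda$ and $p_h\le w_h/\lambda$. In both cases $z\le\lambda(1-p_h)$, so Lemma 3.6 applies.

While $t$ is active we have $m=w_t$, so ending the protection cannot trigger (S1). Thus $A^*\ne A$ is possible only if $t$ is active and $g$ is protected. Lemma 3.4 now gives $F\ge V$.

*Reduction to $F\le V+w_h$.* This inequality holds if (S1) holds. Otherwise (S2) holds and $h=t$. If $g\notin A^*$ or $\{t,g\}$ is dependent, then $F=f(A-g)\le V+a\le V+w_h$.

In the remaining case, $g\in A^*$ and $g$ receives the first offer of Phase 3. As $w_t\le V$, we have $z\ge rw_t>r\gamma a\ge a$. The offer is therefore $a/\lambda$, and $g$ accepts it because $g\in A^*$. So $v>(1+\gamma)a$. By (c) with $j=0$, (S2) and (3),
$$\mathsf{OPT}\le F+K\le\rho V+2a\le(\rho\kappa+2)a\le\rho(1+\gamma)a<\rho v.$$
The fourth inequality uses the identity $\rho(1+\gamma-\kappa)=1+\gamma r$ and (1).

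We may thus assume $V\le F\le V+w_h$. If $X=\emptyset$, then $v=F\ge V$ and (a) finishes the proof. Two cases remain.

*Case 1: some $e\in X$ is late.* Then $v\ge w_h+s_e>K-w_e$ and $w_e\le v/2$. Hence $v>2K/3\ge V$, which settles the case $O\cap X=\emptyset$.

We also have $v>w_h+z/2=(K+w_h)/2$. Since $w_h\le K$,
$$\kappa v-V-w_h\ \ge\ K\Big(\frac\kappa2-\frac1\kappa\Big)-w_h\Big(1-\frac\kappa2\Big)\ \ge\ K\Big(r-\frac1\kappa\Big)\ \ge\ 0.$$
If $O\cap X\ne\emptyset$, then (c) with $j=1$ gives
$$\mathsf{OPT}\le F+K-z+s=F+v\le V+w_h+v\le\rho v.$$

*Case 2: $X\neq\emptyset$ and all its elements are early.* Each $e\in X$ refused $1-p_h$, so $p_e+p_h>1$. By (I5) and $w_t>\gamma a$, the elements $e$ and $h$ are not close. Therefore
$$z<w_e<w_h/\gamma\le rw_h .$$
This gives $K<\kappa w_h$, so $v\ge w_h>V$, which settles the case $O\cap X=\emptyset$.

If $|O\cap X|=1$, then (b) gives
$$\mathsf{OPT}\le v+K+rw_h-z=v+\kappa w_h\le\rho v.$$
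If $|O\cap X|\ge2$, then (c) with $\bar s=0$ and the bound $K\ge w_h$ give
$$\mathsf{OPT}\le V+w_h+K-2z=3w_h-\Big(1-\frac1\kappa\Big)K\le\Big(2+\frac1\kappa\Big)w_h\le\rho v.\qquad∎$$

**Lemma 3.8.** *If Phase 2 ends with $t$ absent or removed, and without having made an offer to $g$, then $\mathsf{OPT}\le\rho v$.*

*Proof.* Here $h=g$, $A^*=A$, $\lambda\le\lambda_1$, and (S1) holds. Apply Lemma 3.6 with $z=\lambda(1-\pi)$. We have $K=\gamma a+z$ and $z\le\gamma a<\kappa a$. It follows that
$$\kappa\Big(a+\frac z2\Big)-K=\Big(1-\frac\kappa2\Big)(\kappa a-z)\ge0,\qquad\text{so}\qquad V\le a+\frac z2. \tag{4}$$

Every other active element has price at most $\min\{w_e/\lambda,1-\pi\}$. Hence the first offer of Phase 3, if there is one, is accepted, and all elements of $X$ are late.

If $X=\emptyset$, then $v=F\ge V$. Otherwise $s>z/2$, and (4) gives $v>V$. By (a), we may therefore assume $O\cap X\ne\emptyset$, and in particular $s>z/2$.

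*Case 1: $g$ is still protected.* Then $m$ is the weight of the second element of $\mathsf{MAX}(A)$. This element receives the first offer of Phase 3, so $m\le s$. By (c) with $j=1$, (S1) and (4),
$$\mathsf{OPT}\le\rho V+2s-z\le\rho a+\frac{rz}2+2s\le\rho(a+s)=\rho v.$$

*Case 2: the protection has just ended.* Then $K=\lambda=\lambda_1$ and $F\le V+a$. Also $V\le\kappa a$ by (3), and $z=(1-\pi)K\ge rV$.

Suppose $O\cap X=\{e\}$. When $e$ received its offer, $W+e$ was independent. So $s_e+w_e\le F-a\le\kappa a$. As $w_e\le s_e$, we have both $w_e\le s$ and $w_e\le\kappa a/2$. Averaging these bounds and using (1),
$$w_e\le rs+(1-r)\frac{\kappa a}2=rs+(\kappa-\gamma)a.$$
By (b),
$$\mathsf{OPT}\le v+\gamma a+w_e+s\le v+\kappa(a+s)=\rho v.$$

Suppose $|O\cap X|\ge2$. The inequality $\kappa r\ge1$ says that $r^2\ge1-r$. Therefore
$$V-z-rs\le V\Big(1-r-\frac{r^2}2\Big)\le V\,\frac{1-r}2\le(\kappa-\gamma)a.$$
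By (c) with $j=2$,
$$\mathsf{OPT}\le V+a+\gamma a-z+2s\le a+\kappa a+(2+r)s=\rho v.\qquad∎$$

Lemmas 3.7 and 3.8 show that Mechanism 1 is $2.696$-competitive.

### 3.2 Truthfulness

We use the standard argument for descending prices [10].

**Lemma 3.9.** *No element $e$ can increase its utility by declaring $d_e\ne c_e$.*

*Proof.* Fix the other declarations. Consider a reference run in which $e$ is not discarded and accepts every offer. The mechanism uses $d_e$ only to decide when $e$ is discarded or removed. So for any $d_e$, the actual run agrees with the reference run until that happens.

If $e$ loses in the reference run, it loses under every declaration. Otherwise let $p^*$ be its payment in the reference run. Every declaration then yields utility $0$ or $p^*-c_e$.

All prices of $e$ in the reference run are at least $p^*$. If $c_e<p^*$, a truthful $e$ is therefore never removed and obtains $p^*-c_e>0$. If $c_e>p^*$, it is discarded or removed and obtains $0$. If $c_e=p^*$, both possible utilities are $0$. ∎

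### 3.3 Individual Rationality

An active element always has $p_e\ge d_e$, and every winner is active at the end.

### 3.4 Budget Feasibility

In Phase 3, $\ell$ equals $1$ minus the total price of $W$. It is nonnegative at the start, and an element is added only at a price of at most $\ell$. The set $W$ is independent by construction.

### 3.5 Remarks

The continuous steps can be simulated exactly. Between two removals, $f(A)$ and $f(A-g)$ are constant, and $m$ changes only when the protection ends. The next removal and the first time at which a stopping condition holds are found by solving linear equations. There are $O(n)$ steps and events in total, and $O(n^2)$ independence queries suffice.

For rational inputs, all numbers have polynomial length. Indeed, each new value of $\pi$ at the end of a step is $1/2$, a declared cost, $a'/K$, or $1-(1-\pi)(K-a')/(K-\gamma a)$, where $K=\max\{w_\tau,\kappa a'\}$. So each step adds only polynomially many bits. This completes the proof of Theorem 3.1.

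The lower bound of $3$ against the fractional optimum [6] does not conflict with the theorem. Lemmas 3.5 and 3.6 use that $O$ contains each element entirely or not at all.

## 4 Mechanisms for matroid intersections

The analysis above uses the optimality of the greedy algorithm, which fails for intersections of matroids. For these we give a simpler mechanism, which works on every independence system.

### 4.1 Matroid intersections

The common independent sets of several matroids on $E$ form an independence system. We assume a deterministic polynomial time algorithm $\mathsf{APX}$ that does not see the costs. For any $A\subseteq E$, it returns an independent set $\mathsf{APX}(A)\subseteq A$ of weight at least $f(A)/\alpha$, where $\alpha\ge1$. We may assume that this set weighs at least as much as each single element of $A$, since otherwise we return that element instead.

---

**Mechanism 2: procuring an independent set with a blackbox**

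Write $V=\lambda/2$, and let $t$ be the heaviest currently active element.

1. Set $\lambda=w_\tau$ and offer each element $w_e/\lambda$.
2. Raise $\lambda$ continuously, updating the offers. For each active set $A$ that occurs, store $\{t\}$, $\mathsf{APX}(A)$ and $\mathsf{APX}(A-t)$. Stop when one of the following holds.
   - **(T1)** $w_t\le V$ and $w(\mathsf{APX}(A))\le2V$.
   - **(T2)** $w_t>V$ and $w(\mathsf{APX}(A-t))\le V$.
3. Under (T1), take the first stored set whose active part weighs at least $V$. Let $S$ be the shortest prefix of this part, heaviest first, of weight at least $V$. Return the heavier of $S$ and $\mathsf{APX}(A)$.
4. Under (T2), offer each $e\in A-t$ the price $(1-w_t/\lambda)\,w_e/V$. Let $A'$ consist of $t$ and the elements that accept, and let $J=\mathsf{APX}(A')$. Let $J'$ be the longest prefix of $J$, heaviest first, of total price at most $1$. Return the heavier of $J'$ and $\{t\}$.

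---

**Theorem 4.1.** *For additive valuations on an independence system with a blackbox $\mathsf{APX}$ as above, Mechanism 2 is deterministic, polynomial time, individually rational, truthful, budget feasible and $(\alpha+2)$-competitive.*

### 4.2 Obtaining an $(\alpha+2)$-approximation

We first check that line 3 is well defined.

**Lemma 4.2.** *Throughout line 2, some stored set has an active part of weight at least $V$.*

*Proof.* Initially $\{\tau\}$ is such a set. Suppose neither stopping condition holds. If $w_t\le V$, then $\mathsf{APX}(A)$ weighs more than $2V$, and one removal takes at most $V$ from it. If $w_t>V$, then $\{t\}$ and $\mathsf{APX}(A-t)$ are disjoint and each weighs more than $V$, so one of them survives the next removal. As $V$ grows continuously, the claim holds until line 2 stops. ∎

**Lemma 4.3.** *The weight $v$ of the output satisfies $\mathsf{OPT}\le(\alpha+2)v$.*

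*Proof.* Let $A$ be the active set after line 2. Elements outside $A$ have $w_e\le\lambda d_e$, so $\mathsf{OPT}\le f(A)+2V$. Under (T1) we have $f(A)\le\alpha v$ and $V\le v$, and the lemma follows.

Under (T2), scale the weights so that $V=1$ and $\lambda=2$. Put $y=w_t\in(1,2]$. Then $v\ge y$ and $f(A)\le y+\alpha$. Every element of $A-t$ weighs at most $1$ and is offered $(2-y)w_e/2$.

*Case 1: $J'=J$.* Then $f(A')\le\alpha v$. Each $e\in A\setminus A'$ has $w_e-2d_e\le(y-1)w_e$. For an optimal set $O$,
$$\begin{aligned}
\mathsf{OPT}&\le2+\sum_{e\in O}(w_e-2d_e)\\
&\le2+(2-y)\,w(O\cap A')+(y-1)\,w(O\cap A)\\
&\le2+(2-y)\alpha v+(y-1)(y+\alpha)\\
&\le\alpha v+2+y(y-1).
\end{aligned}$$
Since $(y-1)(y-2)\le0$, we have $2+y(y-1)\le2y\le2v$, as required.

*Case 2: $J'\ne J$.* Then $y<2$, since otherwise all elements of $A'-t$ would have price $0$. We have
$$\mathsf{OPT}\le y+\alpha+2\le(\alpha+2)(1+y/3),$$
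so it suffices to show $v\ge1+y/3$. Let $e$ be the first element of $J$ outside $J'$.

Suppose $t\in J$. After paying $t$, the budget covers any other elements of total weight at most $1$. So $J'-t$ is nonempty, and $w(J'-t)+w_e>1$. As $w_e\le w(J'-t)$, we get $v>y+1/2\ge1+y/3$.

Suppose $t\notin J$. The budget covers any subset of $J$ of weight at most $2/(2-y)$, which exceeds $2$. So $|J'|\ge2$, which gives $w_e\le w(J')/2$. Also $w(J')+w_e>2/(2-y)$. Therefore
$$v>\frac4{3(2-y)}\ge1+\frac y3,$$
where the last step uses $(3+y)(2-y)\le4$ for $y\ge1$. ∎

### 4.3 Preserving the truthfulness

The blackbox sees only the weights and the active set. Declared costs therefore influence the run only through removals. The proof of Lemma 3.9 and the argument of Section 3.3 apply unchanged.

For budget feasibility, both candidates in line 3 weigh at most $2V=\lambda$, so their prices sum to at most $1$. Both candidates in line 4 are affordable by construction. The mechanism makes $O(n)$ calls to $\mathsf{APX}$, and line 2 is simulated as in Section 3.5. This completes the proof of Theorem 4.1.

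## 5 Applications

**Uniform Matroid.** Theorem 3.1 gives ratio $2.696$ for an additive buyer who may hire at most $k$ sellers. The case $k=n$ is the knapsack setting of [4,6,12], where it improves the deterministic ratio $3$ of [6].

**Scheduling Matroid.** The sets of unit-length jobs that one machine can finish by their deadlines form a matroid. A buyer who purchases such jobs from separate sellers also obtains ratio $2.696$.

**Matchings and Matroid Intersections.** Maximum-weight matchings and maximum-weight common independent sets of two matroids can be found in polynomial time [11]. Theorem 4.1 therefore gives ratio $3$ for both problems, in place of the ratio $4$ of [1,9]. For a fixed number $k\ge3$ of matroids and fixed $\varepsilon>0$, the $(k-1+\varepsilon)$-approximation algorithm of Lee, Sviridenko and Vondrák [8] gives ratio $k+1+\varepsilon$.
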